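\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\Ef}{E_V^{\mathrm{fwd}}}
\newcommand{\Eb}{E_V^{\mathrm{bwd}}}
\newcommand{\key}{\mathrm{key}}

\begin{document}

\title{Edge Reversal Bounds for Secure Network Coding and the Secrecy
Capacity of Networks Wiretapped at the Sink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure unicast over a directed network, possibly with cycles, in
which every node may generate randomness. For each cut we bound the secrecy
capacity by a linear program that partially reverses the edges on the source
side. The bound is never larger than the reverse edge cut-set bound of Huang,
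Ho, Langberg and Kliewer, and can be smaller by an arbitrarily large factor.
It can also beat, by an arbitrarily large factor, every bound that treats the
wiretap sets one at a time. When all wiretapped edges are incident with the
sink, the bound equals the secrecy capacity, for any topology and any
collection of wiretap sets. Hence no better bound follows from the source
side of a cut and the wiretap pattern on the cut edges.
\end{abstract}

\allowdisplaybreaks[4]
\section{Introduction}
Suppose that a source $S$ must convey a message to a sink $D$ across a network
of noiseless edges, and that an eavesdropper reads one unknown set of edges
from a known collection. Cai and Yeung \cite{Cai02} found the best secret rate
when the edges have unit capacity, any $z$ of them may be read, and all
randomness originates at $S$. It is the min-cut minus $z$.

Beyond this case the problem is hard. It is NP-hard for general wiretap sets
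\cite{Cui13}, and with randomness at all nodes it is at least as difficult as
multiple-unicast network coding \cite{Chan08,Huang18}. The capacity is known
for two nodes joined by edges in both directions \cite{Mishra13}, and for
acyclic networks with a single key-generating node \cite{Chaudhuri19}, in both
cases with any $z$ edges wiretapped. For general networks there are implicit
bounds in terms of entropy functions \cite{Chan08,Jalali12}, and there is the
explicit bound of Huang, Ho, Langberg and Kliewer \cite{Huang14}, on which we
know of no later improvement. Their bound accounts for keys that travel
backward across a cut, through a 0-1 matrix recording which forward edges each
backward edge can reach. They show that it is the best bound obtainable from
this matrix, and ask whether further information, such as the min-cut from
backward to forward edges, gives a better one.

This paper answers that question and finds the best bound obtainable from the
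\emph{entire} network on the source side of the cut, together with the wiretap
pattern on the cut edges. The 0-1 matrix misses two effects. In
Fig.~\ref{fig}(a) every backward edge reaches every forward edge, but all keys
bound for $S$ share one edge. The bound of \cite{Huang14} is $z+1$ although
the capacity is at most 2. A min-cut refinement repairs this, but not
Fig.~\ref{fig}(b). There, if the edges from $a$ to $D$ are read, then $a$ can
pass its message symbol to $b$. If those from $b$ to $D$ are read, then $a$
can send a key to $b$ and to $D$, which protects the symbol held by $b$ just as
if the edge $(a,b)$ had been reversed. Either threat alone allows rate 2. The
two uses of $(a,b)$ compete, however, and the capacity is $3/2$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  v/.style={circle,draw,inner sep=1pt,minimum size=5mm},
  every node/.append style={font=\small}]
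\node[v] (S) at (0,0) {$S$};
\node[v] (a) at (1.5,1.6) {$a$};
\node[v] (D) at (3,0) {$D$};
\draw[->] (S) -- node[below] {$z$} (D);
\draw[->] (S) to[bend left=18] node[left] {$z$} (a);
\draw[->] (a) to[bend left=18] (S);
\draw[->] (D) to[bend right=18] node[right] {$z$} (a);
\draw[->] (a) to[bend right=18] (D);
\node at (1.5,-0.9) {(a)};
\node[v] (S2) at (4.3,0.7) {$S$};
\node[v] (a2) at (5.8,1.6) {$a$};
\node[v] (b2) at (5.8,-0.2) {$b$};
\node[v] (D2) at (7.3,0.7) {$D$};
\draw[->] (S2) -- (a2);
\draw[->] (S2) -- (b2);
\draw[->] (a2) -- (b2);
\draw[->] (a2) -- node[above] {$2$} (D2);
\draw[->] (b2) -- node[below] {$2$} (D2);
\node at (5.8,-0.9) {(b)};
\end{tikzpicture}
\caption{Labels count parallel unit edges. In (a) any $z$ edges may be read.
In (b) the wiretapper reads both edges $(a,D)$ or both edges $(b,D)$.}
\label{fig}
\end{figure}

Our bound makes this picture precise. Each edge on the source side is split
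into a kept part and a reversed part, subject to a balance condition at the
nodes. One split must then leave a large flow from $S$ to $D$ after the removal
of any wiretap set. The main step is to extract such a split from an arbitrary
code, linear or not. Optimizing over orientations is familiar from undirected
network coding \cite{Li04} and its link with key agreement \cite{CChan11}, but
here the network is directed and the orientation comes from the code.
Fractional combinations of wiretap sets were used by Cheng and Yeung
\cite{Cheng14} to bound the amount of key when only the source is random.

Finally we show that the bound is the secrecy capacity of every network whose
wiretapped edges are incident with the sink. The code is the key injection
strategy of Cui, Ho and Kliewer \cite[Strategy~2]{Cui13}, which we extend to
cycles and to keys generated at the sink. What is new is that it is optimal
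for this whole class.

\section{Models}
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a finite directed graph with
unit capacity edges. Parallel edges and cycles are allowed. Let
$\mathcal{A}\subseteq 2^{\mathcal{E}}$ be a nonempty collection of wiretap
sets. Every node $v$ holds a finite random variable $K_v$ of any size, and
these variables are independent. Write $K_X=(K_v)_{v\in X}$.

A code of length $n$ is a fixed sequence of transmissions $Y_1,Y_2,\dots$ of
symbols from an alphabet of size $q$, where $Y_i$ is sent on an edge $e_i$ and
no edge is used more than $n$ times. The symbol $Y_i$ is a function of the
randomness at the tail of $e_i$ and of the symbols that the tail received
before step $i$. This covers codes with or without edge delays. Logarithms are
to base $q$. For a set $J$ of edges, $Y_J$ denotes all symbols sent on $J$,
and $Y_J^{<i}$ those sent before step $i$. The \emph{view} $Z_v$ of a node
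consists of $K_v$ and everything it receives.

A function $M$ of $K_{\mathcal V}$ is an \emph{$\eta$-secret} if
\begin{align*}
H(M|Z_S)\le\eta,\quad H(M|Z_D)\le\eta,\quad I(M;Y_A)\le\eta
\end{align*}
for all $A\in\mathcal{A}$. The \emph{key capacity} $\mathfrak{C}_\key$ is the
supremum of the rates $R$ such that, for every $\epsilon>0$, some code of some
length $n$ has an $\epsilon n$-secret with $H(M)\ge n(R-\epsilon)$. The
\emph{secrecy capacity} $\mathfrak{C}$ is defined in the same way, with $M$ a
uniform message that is part of $K_S$. Thus
$\mathfrak{C}\le\mathfrak{C}_\key$. Our upper bounds hold under these weak
requirements, while our codes have zero error and perfect secrecy. The results
therefore hold under the stricter requirements as well.

For $X\subseteq\mathcal{V}$, let $\Out(X)$ and $\In(X)$ be the sets of edges
leaving and entering $X$, and let $\delta(X)$ be their union. A cut is a set
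$V$ with $S\in V$ and $D\in V^c$. Following \cite{Huang14}, its forward edges
are $\Ef=\Out(V)$, its backward edges are $\Eb=\In(V)$, and we put $x=|\Ef|$
and $\mathcal{A}_V=\{A\cap\delta(V):A\in\mathcal{A}\}$. An edge with both ends
in $V$ is \emph{internal}. For a function $f$ on nodes or edges, $f(X)$ is the
sum of $f$ over the set $X$.

For comparison we recall the bound of \cite[Theorem~1]{Huang14}. Given
$A\in\mathcal{A}_V$, let $U_A$ be the 0-1 matrix with rows indexed by $A$ and
columns by $\Eb$, defined as follows. The row of a backward edge has a single
1, in the column of that edge. The row of a forward edge $e$ has a 1 in column
$e'$ if the tail of $e$ is reachable within $V$ from the head of $e'$. Let
$\rho(A)$ be the largest rank of a matrix that vanishes wherever $U_A$ does.
Then
\begin{align}
\mathfrak{C}\le x+\min_{A\in\mathcal{A}_V}\big(\rho(A)-|A|\big).\label{old}
\end{align}

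\section{Cut-set Bound}
In this section we state the bound, derive its consequences, prove it, and
measure the gain over (\ref{old}). We will need a classical fact about flows.

\begin{lemma}[Gale \cite{Gale57}]\label{gale}
Let $\beta$ be a real function on the node set $V$ of a directed graph. There
is a function from the edges to $[0,1]$ with net outflow $\beta_v$ at every
node $v$ if and only if $\beta(V)=0$ and, for every $X\subseteq V$, $\beta(X)$
is at most the number of edges from $X$ to $V\setminus X$.
\end{lemma}

Fix a cut $V$. For $\phi:\mathcal{E}\to[0,1]$ let
\begin{align*}
\partial\phi(X)=\phi(\Out(X))-\phi(\In(X)),
\end{align*}
which is the sum of the net outflows $\partial\phi(v)$ over $v\in X$. We call
$\phi$ a \emph{split} if
\begin{align*}
\phi=1\text{ on }\Ef,\quad \phi=0\text{ on }\Eb,\quad
\partial\phi(v)\ge0\ \ \forall v\in V.
\end{align*}
Values on edges inside $V^c$ play no role. Splits exist, since we may take
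$\phi=0$ on all internal edges, and every split has $\partial\phi(V)=x$.

Form a graph $\mathcal{G}_\phi$ by merging $V^c$ into $D$ and replacing each
edge $e=(u,v)$ with an arc $(u,v)$ of capacity $\phi(e)$ and an arc $(v,u)$ of
capacity $1-\phi(e)$. All cut edges now point to $D$. After the edges of
$A\in\mathcal{A}_V$ are deleted, the capacity leaving $X\subseteq V$ is
\begin{align}
w_\phi(X,A)&=\sum_{e\in\Out(X)\setminus A}\phi(e)
 +\sum_{e\in\In(X)\setminus A}(1-\phi(e))\nonumber\\
&=\partial\phi(X)-|A\cap\Out(X)|+|\In(X)\setminus A|.\label{w}
\end{align}
The second line holds because the edges of $A$ that leave $X$ are forward
edges and those that enter $X$ are backward edges. By the first line,
$w_\phi\ge0$. Let
\begin{align*}
\Gamma_\phi=\min_{A\in\mathcal{A}_V}\ \min_{X:\,S\in X\subseteq V}w_\phi(X,A)
\end{align*}
be the $S$--$D$ min-cut of $\mathcal{G}_\phi$ after the worst deletion, and
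define, with maxima over all splits,
\begin{align*}
\Lambda(V)=\max_\phi\min\{\partial\phi(S),\Gamma_\phi\},\qquad
\Lambda_\key(V)=\max_\phi\Gamma_\phi .
\end{align*}

\begin{theorem}\label{main}
For every network, every collection of wiretap sets and every cut $V$,
\begin{align*}
\mathfrak{C}\le\Lambda(V)\qquad\text{and}\qquad
\mathfrak{C}_\key\le\Lambda_\key(V).
\end{align*}
\end{theorem}

Writing each min-cut as a max-flow expresses both quantities as linear
programs. For a given cut they are computable in time polynomial in the size
of $\mathcal{G}$ and in $|\mathcal{A}_V|$. In Fig.~\ref{fig}(b), take
$V=\{S,a,b\}$ and $\phi(a,b)=\theta$. The sets $\{S,a\}$ and $\{S,b\}$ give
$\Gamma_\phi\le\min\{1+\theta,2-\theta\}$, with equality when $\phi=1$ on the
edges leaving $S$. Hence $\Lambda(V)=3/2$.

The dual program writes the bound as a minimum, so that each feasible point
certifies an upper bound. Let
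\begin{align*}
g(X)=\max_{A\in\mathcal{A}_V}|A\cap\delta(X)|-|\In(X)|.
\end{align*}

\begin{cor}\label{dual}
$\Lambda(V)$ is the minimum of
\begin{align*}
\sum_{(u,v)\in\mathcal{E}}\big(\pi(u)-\pi(v)\big)^+-\sum_X\lambda_X\,g(X)
\end{align*}
over weights $\lambda_X\ge0$ on the sets with $S\in X\subseteq V$ and
functions $\pi:\mathcal{V}\to[0,1]$ such that $\pi(S)=1$, $\pi=0$ on $V^c$,
and $\pi(v)\ge\sum_{X\ni v}\lambda_X$ for all $v$.
\end{cor}
\begin{proof}
By (\ref{w}), $\Lambda(V)$ is the maximum of $R$ subject to
$\partial\phi(S)\ge R$, $\partial\phi(X)-g(X)\ge R$ and $\partial\phi(v)\ge0$.
Give these constraints nonnegative multipliers $\lambda_0$, $\lambda_X$ and
$\mu_v$, and retain the constraints on the individual values $\phi(e)$. The
Lagrangian is bounded in $R$ exactly when $\lambda_0+\sum_X\lambda_X=1$. It
then equals $\sum_{v}\pi(v)\partial\phi(v)-\sum_X\lambda_Xg(X)$, where
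$\pi(v)=\mu_v+\lambda_0\mathbf{1}[v=S]+\sum_{X\ni v}\lambda_X$ on $V$ and
$\pi=0$ on $V^c$. The first sum equals
$\sum_{(u,v)}\phi(u,v)(\pi(u)-\pi(v))$, whose maximum over $\phi$ is
$\sum_{(u,v)}(\pi(u)-\pi(v))^+$. Replacing $\pi$ by $\min\{\pi,1\}$ does not
increase this value and gives a pair as in the statement. Every such pair
arises from some multipliers, so linear programming duality finishes the proof.
\end{proof}

A weaker form of Theorem~\ref{main} is the min-cut refinement asked for in
\cite{Huang14}. For $A\in\mathcal{A}_V$, let $\kappa(A)$ be the largest number
of edge-disjoint paths that begin with an edge of $\Eb\setminus A$, end with
an edge of $A\cap\Ef$, and otherwise use internal edges.

\begin{cor}\label{mincut}
For every cut $V$ and every $A\in\mathcal{A}_V$,
\begin{align*}
\Lambda(V)\le x-|A\cap\Ef|+\kappa(A)\le x+\rho(A)-|A|.
\end{align*}
\end{cor}
\begin{proof}
By Menger's theorem, some $X\subseteq V$ satisfies
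$\kappa(A)=|\In(X)\setminus A|+|(A\cap\Ef)\setminus\Out(X)|$. Let $\phi$ attain
$\Lambda(V)$. By (\ref{w}) and $\partial\phi(V)=x$,
\begin{align*}
x-|A\cap\Ef|+\kappa(A)=w_\phi(X,A)+\partial\phi(V\setminus X).
\end{align*}
Both terms on the right are nonnegative. If $S\in X$, the first is at least
$\Lambda(V)$. Otherwise the second is at least $\partial\phi(S)\ge\Lambda(V)$.

Next, the $\kappa(A)$ paths pair distinct forward edges in $A$ with distinct
backward edges outside $A$, and each pair is a 1 of $U_A$. Together with the
rows of $A\cap\Eb$, this gives $\kappa(A)+|A\cap\Eb|$ ones in distinct rows and
columns. Hence $\rho(A)\ge\kappa(A)+|A\cap\Eb|$.
\end{proof}

Since $\mathfrak{C}_\key$ is symmetric in $S$ and $D$, Theorem~\ref{main} also
yields a bound that uses the sink side of the cut.

\begin{cor}\label{mirror}
For every cut $V$, $\mathfrak{C}\le\Lambda_\key(V^c)$, where the right side is
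computed on $\mathcal{G}$ with the roles of $S$ and $D$ exchanged.
\end{cor}

We now prove Theorem~\ref{main}. Fix a code of length $n$, and let
$T=Y_{\delta(V)}$ be the transcript on the cut. The second part of the next
lemma is the standard property of interactive communication
\cite{Maurer93,AC93}, used for wiretap networks in \cite{Mishra13}.

\begin{lemma}\label{basic}
1) For $X\subseteq\mathcal{V}$, a symbol sent at step $i$ by a node of $X$ is a
function of $(K_X,Y_{\In(X)}^{<i})$. The views of the nodes of $X$ are
functions of $(K_X,Y_{\In(X)})$.

2) $K_V$ and $K_{V^c}$ are independent given $T^{<i}$, for every $i$, and also
given $T$.
\end{lemma}
\begin{proof}
Part 1 follows by induction on $i$. For part 2, fix a value $\tau$ of an
initial segment of $T$. By part 1, the segment equals $\tau$ exactly when two
conditions hold. Each forward symbol of $\tau$ must be the one computed from
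$K_V$ and the earlier backward symbols of $\tau$, and each backward symbol must
be the one computed from $K_{V^c}$ and the earlier forward symbols. The first
condition involves only $K_V$ and the second only $K_{V^c}$, so conditioning on
both preserves independence.
\end{proof}

Order the nodes of $V$ with $S$ first, and let $K_{<v}$ be the randomness of
the nodes preceding $v$. For $v\in V$ and $e\in\Ef$ define
\begin{align*}
r_v=I(K_v;T|K_{<v}),\qquad h_e=\sum_{i:\,e_i=e}H(Y_i|T^{<i}).
\end{align*}
Thus $r_v$ measures how much of the randomness of $v$ shows up on the cut, and
$h_e\le n$ measures the fresh information on $e$. By independence,
$r_v=I(K_v;T,K_{<v})$, and this expression is monotone in the set of other
nodes whose randomness it includes. Expanding by the chain rule in the chosen
order therefore gives the usual polymatroid inequalities
\begin{align}
I(K_X;T)\le r(X)\le I(K_X;T|K_{V\setminus X}),\quad X\subseteq V.\label{sand}
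\end{align}
Let $F(X)$ be the set of forward edges with tail in $X$. The following lemma
turns the code into a split. Note that it does not involve the wiretap sets.

\begin{lemma}\label{split}
There is a split $\phi$ such that, for all $X\subseteq V$,
\begin{align}
n\,\partial\phi(X)=r(X)+\sum_{e\in F(X)}(n-h_e).\label{excess}
\end{align}
\end{lemma}
\begin{proof}
Fix $X\subseteq V$, let $X'=V\setminus X$, and let $J$ be the set of edges from
$X$ to $X'$. By (\ref{sand}) and the chain rule in order of transmission,
\begin{align}
r(X)&\le I(K_X;T,Y_J|K_{X'})\nonumber\\
&=\sum_{i:\,e_i\in\delta(V)\cup J}
I(K_X;Y_i|T^{<i},Y_J^{<i},K_{X'}).\label{chain}
\end{align}
There are four kinds of terms.
\begin{itemize}
\item If $e_i$ is a backward edge, then $Y_i$ is a function of
$(K_{V^c},T^{<i})$, whereas $K_X$, $K_{X'}$ and $Y_J^{<i}$ are functions of
$(K_V,T^{<i})$. The term is zero by Lemma~\ref{basic}.
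\item If $e_i\in F(X')$, then $Y_i$ is determined by the conditioning, because
$\In(X')\subseteq J\cup\Eb$. The term is zero.
\item If $e_i\in F(X)$, the term is at most $H(Y_i|T^{<i})$.
\item If $e_i\in J$, the term is at most 1.
\end{itemize}
Hence $r(X)\le h(F(X))+n|J|$. For $X=V$ equality holds: (\ref{chain}) is then
an equality, $J$ is empty, and each forward symbol $Y_i$ is a function of
$(K_V,T^{<i})$.

It follows that $\beta_v=(r_v-h(F(v)))/n$ satisfies the conditions of
Lemma~\ref{gale} in the graph of internal edges. Let $\phi$ be the resulting
function, extended by 1 on forward edges and by 0 elsewhere. Then
$\partial\phi(v)=\beta_v+|F(v)|$, which gives (\ref{excess}). Since $r_v\ge0$
and $h_e\le n$, we have $\partial\phi(v)\ge0$, so $\phi$ is a split.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $M$ be an $\eta$-secret and let $\phi$ be the split of Lemma~\ref{split}.
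The view of $S$ is a function of $(K_V,T)$, and that of $D$ is a function of
$(K_{V^c},T)$. By Lemma~\ref{basic},
\begin{align}
H(M|T)&\le I(M;K_{V^c}|T)+\eta\nonumber\\
&\le I(K_V;K_{V^c}|T)+H(M|K_V,T)+\eta\le2\eta.\label{onT}
\end{align}

Fix $A\in\mathcal{A}_V$ and $X$ with $S\in X\subseteq V$. Put
\begin{align*}
A^+=A\cap\Out(X),\quad L=\In(X)\setminus A,\quad W=(K_X,Y_L).
\end{align*}
We estimate $I(W;M,Y_A)$ from both sides. First,
\begin{align}
I(W;M,Y_A)&=I(W;Y_A)+H(M|Y_A)-H(M|W,Y_A)\nonumber\\
&\stackrel{(a)}{\ge} I(W;Y_A)+H(M)-2\eta\nonumber\\
&\stackrel{(b)}{\ge}\sum_{i:\,e_i\in A^+}H(Y_i|Y_A^{<i})+H(M)-2\eta\nonumber\\
&\stackrel{(c)}{\ge}h(A^+)+H(M)-2\eta.\label{lower}
\end{align}
Step (a) uses secrecy and the fact that $(W,Y_A)$ determines the view of $S$,
as $\In(X)\subseteq L\cup A$. Step (b) is the chain rule with the terms outside
$A^+$ dropped; a symbol $Y_i$ sent on $A^+$ is a function of $(W,Y_A^{<i})$.
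Step (c) holds because $Y_A^{<i}$ is part of $T^{<i}$. Second,
\begin{align}
I(W;M,Y_A)&\le I(K_X,Y_L;M,T)\nonumber\\
&\le I(K_X;T)+H(M|T)+H(Y_L)\nonumber\\
&\stackrel{(d)}{\le}r(X)+2\eta+n|L|,\label{upper}
\end{align}
where (d) follows from (\ref{sand}) and (\ref{onT}). Combining (\ref{lower})
and (\ref{upper}),
\begin{align*}
H(M)-4\eta&\le r(X)-h(A^+)+n|L|\\
&\stackrel{(e)}{\le}n\big(\partial\phi(X)-|A^+|+|L|\big)=n\,w_\phi(X,A),
\end{align*}
where (e) follows from (\ref{excess}), since $A^+\subseteq F(X)$ and
$h_e\le n$. The same $\phi$ serves for all $X$ and $A$, so
$H(M)\le n\Gamma_\phi+4\eta$. If $M$ is part of $K_S$, then (\ref{excess}) and
(\ref{onT}) also give
\begin{align*}
n\,\partial\phi(S)\ge r_S=I(K_S;T)\ge I(M;T)\ge H(M)-2\eta.
\end{align*}
Taking $\eta=\epsilon n$ and letting $\epsilon\to0$ proves both bounds.
\end{proof}

We close the section by comparing the bounds after optimization over all cuts.
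Say that a bound \emph{treats the wiretap sets one at a time} if it has the
form $\min_{A\in\mathcal{A}}f(A)$, where $f(A)$ bounds the secrecy capacity for
the collection $\{A\}$. Both (\ref{old}) and its min-cut refinement are of this
kind.

\begin{prop}\label{gaps}
1) For each $z\ge1$ there is a three-node network, with any $z$ edges
wiretapped, in which (\ref{old}) equals $z+1$ for every cut, while
$\Lambda(V)\le2$ for some cut.

2) For each $k\ge2$ there is an acyclic network, wiretapped only on edges
entering $D$, in which every bound that treats the wiretap sets one at a time
is at least $\frac k2\Lambda(\mathcal{V}\setminus\{D\})>0$.

3) There is a network in which $\Lambda(V)=2$ for every cut, while
Corollary~\ref{mirror} gives $\mathfrak{C}\le3/2$.
\end{prop}
\begin{proof}
1) Take Fig.~\ref{fig}(a). For the cut $\{S\}$ we have $x=2z$ and $\rho(A)=1$
for nonempty $A$. For the cut $\{S,a\}$ we have $x=z+1$, and $\rho(A)=|A|$
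because each of the $z$ backward edges reaches every forward edge. So
(\ref{old}) is $z+1$ in both cases. If $V=\{S,a\}$ and $A$ consists of the $z$
edges $(S,D)$, then $\kappa(A)=1$, and Corollary~\ref{mincut} gives
$\Lambda(V)\le2$.

2) Let $d=k^2-1$ and $B=\binom{d-1}{k-1}$. The relay nodes are the
$(k-1)$-subsets $I$ and the $k$-subsets $J$ of $\{1,\dots,d\}$. The edges are
all $(S,I)$, all $(I,J)$ with $I\subset J$, and all $(J,D)$. The wiretap sets
are $A_i=\{(J,D):i\notin J\}$ for $1\le i\le d$. The $B$ paths
$S\to I\to I\cup\{i\}\to D$ with $i\notin I$ are edge-disjoint and avoid $A_i$.
Hence $f(A_i)\ge B$ for every $i$.

Let $V=\mathcal{V}\setminus\{D\}$, and let $X_i$ consist of $S$ and all relays
that do not contain $i$. No edge enters $X_i$, so every split satisfies
\begin{align*}
w_\phi(X_i,A_i)\le\binom{d-1}{k-2}+\sum_{J\ni i}\phi(J\setminus\{i\},J).
\end{align*}
Since $\partial\phi(J)\ge0$, the values of $\phi$ on the edges entering $J$ sum
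to at most 1. Averaging over $i$ gives
\begin{align*}
\Lambda(V)\le\binom{d-1}{k-2}+\frac1d\binom dk=\frac Bk+\frac Bk .
\end{align*}
In fact equality holds. Put $\phi=1/k$ on the edges $(I,J)$ and $\phi=1$
elsewhere. Each $I$ has $k^2-k$ outgoing edges, so this is a split, and
$\partial\phi(S)\ge B$. Given $i$, send $1/k$ along each of the $B$ paths above.
Also send one unit from $S$ to each $I\ni i$ and divide it equally among the
edges leaving $I$. Each $J\ni i$ then receives $2/k$, which it passes to $D$.
This is a flow of value $2B/k$ in $\mathcal{G}_\phi$ avoiding $A_i$.

3) Exchange the names $S$ and $D$ in Fig.~\ref{fig}(b), and add two edges
$(S,D)$ that belong to both wiretap sets. The computation after
Theorem~\ref{main} gives $\Lambda_\key(\{D,a,b\})\le3/2$. Now let $V$ be any of
the four cuts and let $\phi=0$ on internal edges. Then $\partial\phi(S)=2$,
which is the largest possible value. If $V=\{S\}$, two arcs from $S$ to $D$
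survive either deletion. If $V$ contains $a$ or $b$, then $\mathcal{G}_\phi$
has two disjoint unit paths from $S$ to $D$, through the relays in $V$, that
avoid every set in $\mathcal{A}_V$. Hence $\Lambda(V)=2$.
\end{proof}

\section{Achievability}
We now show that Theorem~\ref{main} is exact when the wiretapper is confined
to the edges at the sink. The split tells each node how much randomness to
inject. The nodes then use a generic linear code \cite{Koetter03}, and the sink
decodes all injected symbols, as in \cite[Strategy~2]{Cui13}. A final coset
coding step \cite{Ozarow84} removes the small leakage caused by delays.

Throughout this section $V=\mathcal{V}\setminus\{D\}$, and every wiretap set
lies in $\delta(V)$. We treat two cases together. In the \emph{message case}
$R=\Lambda(V)$, and in the \emph{key case} $R=\Lambda_\key(V)$. The linear
program has rational data, so it has a rational optimal split $\phi$. Choose an
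integer $m\ge1$ such that $m\phi$ and $mR$ are integral. Replace each edge $e$
by $m$ parallel copies, in the network and in the wiretap sets, and give the
value 1 to $m\phi(e)$ of the copies and 0 to the rest. This multiplies
$\partial\phi$ and $w_\phi$ by $m$, and one use of the new network is $m$ uses
of the old one. We may thus assume that $\phi$ is 0-1 valued and $R$ is an
integer. Let $b_v=\partial\phi(v)$, so that $b(V)=x$.

\begin{lemma}\label{paths}
1) There are $x$ edge-disjoint paths to $D$, exactly $b_v$ of which start at
each $v\in V$.

2) For each $A\in\mathcal{A}$ there are edge-disjoint paths, one ending with
each edge of $A\cap\Ef$ and $R$ further ones ending at $S$, such that each path
starts at a node of $V$ or with an edge of $\Eb\setminus A$, and at most $b_v$
start at $v$. All their other edges are internal. In the message case the $R$
paths ending at $S$ can be chosen to have no edges.

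Every path has at most $\ell=|V|+1$ edges.
\end{lemma}
\begin{proof}
Part 1 follows by decomposing the flow $\phi$ into simple paths and cycles.
For part 2, add two nodes $\sigma$ and $\tau$ to the graph of internal edges.
Add an arc $(\sigma,v)$ of capacity $b_v$ for each $v\in V$, a unit arc from
$\sigma$ to the head of each edge of $\Eb\setminus A$, a unit arc from the tail
of each edge of $A\cap\Ef$ to $\tau$, and an arc $(S,\tau)$ of capacity $R$. By
(\ref{w}), the cut whose $\tau$ side is $X\cup\{\tau\}$ has capacity
\begin{multline*}
b(X)+|\In(X)\setminus A|+|(A\cap\Ef)\setminus\Out(X)|
+R\,\mathbf{1}[S\notin X]\\
=|A\cap\Ef|+w_\phi(X,A)+R\,\mathbf{1}[S\notin X].
\end{multline*}
This is at least $|A\cap\Ef|+R$, because $w_\phi(X,A)$ is nonnegative and is at
least $R$ when $S\in X$. So an integral flow saturates all arcs into $\tau$,
and we decompose it into simple paths. In the message case $b_S\ge R$. We may
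then first send $R$ units along $\sigma\to S\to\tau$, which lowers the capacity
of every cut by exactly $R$, and apply the same argument to what remains.
\end{proof}

The code runs for $n+\ell$ rounds over $\mathbb{F}_q$, with unit delay on every
edge. In each of the first $n$ rounds, every $v\in V$ draws $b_v$ independent
uniform symbols, and $D$ sends a fresh uniform symbol on each backward edge.
We call all these symbols \emph{inputs}. In later rounds $D$ sends zeros. In
every round, each $v\in V$ sends on each outgoing edge a linear combination of
its current inputs and the symbols it received in the previous round.

The source also forms a vector $O\in\mathbb{F}_q^{nR}$. In the message case,
$O$ consists of the first $R$ inputs of $S$ from each of the first $n$ rounds.
In the key case, $O$ is a linear function of the final view of $S$. It remains
to choose the coefficients and to extract the secret from $O$.

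\begin{theorem}\label{exact}
Suppose that every edge of every wiretap set is incident with $D$, and let
$V=\mathcal{V}\setminus\{D\}$. Then
\begin{align*}
\mathfrak{C}=\Lambda(V)\qquad\text{and}\qquad
\mathfrak{C}_\key=\Lambda_\key(V).
\end{align*}
Both rates are approached by linear codes with zero error and perfect secrecy.
\end{theorem}
\begin{proof}
By Theorem~\ref{main} we need only achievability. We require that
\begin{itemize}
\item[(i)] the matrix taking the $nx$ inputs drawn in $V$ to the forward
symbols has rank $nx$;
\item[(ii)] for each $A\in\mathcal{A}$, the matrix taking all inputs to
$(O,Y_A)$ has rank at least $n(R+|A|)$.
\end{itemize}
Regard each coefficient of the code as a separate indeterminate. The entries of
these matrices are then polynomials with integer coefficients.

Each requirement on its own can be met with coefficients 0 and 1. For (i),
launch a new input along each path of Lemma~\ref{paths}, part 1, in each of the
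first $n$ rounds. All of them arrive within $n+\ell$ rounds. For (ii), do the
same with the paths of part 2, and let the paths ending at $S$ supply $O$. The
paths deliver $n(R+|A\cap\Ef|)$ distinct inputs, and the backward edges in $A$
carry $n|A\cap\Eb|$ others. So for each requirement some minor of the required
order takes the value $\pm1$, and is a nonzero polynomial over every field. The
product of these minors has degree independent of $q$. By the Schwartz--Zippel
lemma, for large $q$ one choice of coefficients meets all the requirements.
Fix such a choice.

The sink subtracts the contribution of its own inputs from the forward symbols.
By (i) it recovers all other inputs, and hence $O$.

Viewing symbols as linear forms in the inputs, let $\mathcal{N}_A$ be the space
of $u\in\mathbb{F}_q^{nR}$ such that $u^{T}O$ lies in the span of the symbols
$Y_A$. Then
\begin{align*}
\operatorname{rank}(O,Y_A)=\operatorname{rank}(Y_A)+nR-\dim\mathcal{N}_A .
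\end{align*}
Since $Y_A$ has $(n+\ell)|A|$ symbols, (ii) gives
$\dim\mathcal{N}_A\le\ell|A|$. Let the rows of a matrix $\Theta$ be a basis of
a complement of $\sum_{A}\mathcal{N}_A$ in $\mathbb{F}_q^{nR}$, and put
$M=\Theta O$. For every $A$, no nontrivial combination of the symbols of $M$
lies in the span of $Y_A$. As the inputs are independent and uniform, $M$ is
uniform and independent of $Y_A$. Its rate is at least
\begin{align*}
\frac{nR-\ell\sum_{A\in\mathcal{A}}|A|}{n+\ell},
\end{align*}
which tends to $R$ as $n\to\infty$. This settles the key case.

In the message case, $O$ consists of inputs of $S$. The source may therefore
start from a uniform message $M$ and draw $O$ uniformly from the solutions of
$\Theta O=M$. The joint distribution of all symbols is unchanged, so $M$ is
delivered with zero error and perfect secrecy.
\end{proof}

Now let $V$ be a cut of an arbitrary network. Let $\mathcal{G}/V^c$ be the
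network obtained by merging $V^c$ into $D$ and discarding the edges inside
$V^c$. Merging does not change $\Lambda(V)$, so Theorem~\ref{exact} has the
following consequence.

\begin{cor}\label{optimal}
$\Lambda(V)$ is the secrecy capacity of $\mathcal{G}/V^c$ with wiretap sets
$\mathcal{A}_V$. Hence every upper bound on $\mathfrak{C}$ that is valid for
all networks and depends only on $\mathcal{G}/V^c$ and $\mathcal{A}_V$ is at
least $\Lambda(V)$.
\end{cor}

\section{Conclusion}
We have bounded the secrecy capacity of a network with randomness at all nodes
by a linear program over partial reversals of the edges on the source side of a
cut. The bound implies the reverse edge cut-set bound of \cite{Huang14} and its
min-cut refinement, can improve on both by an unbounded factor, and is the
capacity whenever the wiretapped edges are incident with the sink.

The bound ignores wiretapped edges that do not cross the cut, and it is not a
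formula for the capacity of all networks. By \cite{Huang18}, such a formula
would also resolve multiple-unicast network coding. A more limited question
concerns networks whose wiretapped edges are incident with the source.
Theorem~\ref{exact} gives their key capacity by symmetry, but for their secrecy
capacity we have proved only upper bounds.

\end{document}
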